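# RELOCATE: A Polynomial-Time Approximation Scheme for Robust Semi-Supervised Learning of Shifted Finite-Variance Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust semi-supervised learning (SSL) methods such as RETRIEVE use a small labeled set to extract useful information from an unlabeled pool that is imbalanced and contains out-of-distribution (OOD) data. We show that this can be done in polynomial time, with very few labels, far beyond Gaussian data.

We assume that the classes are translates of one unknown distribution on $\mathbb R^d$ with second-moment matrix at most $I$, and that clean samples of this distribution are available. The pool is i.i.d., each class has weight at least $\alpha$ in it, and the remainder is arbitrary. For every fixed $\alpha$ and $\varepsilon$, our algorithm RELOCATE finds every class location to error $\varepsilon$ from $O(\log d)$ labels per class, using polynomial time and polynomially many other samples. For sub-Gaussian classes the number of labels does not depend on $d$. For fixed $\alpha$, small $\varepsilon$ and large $d$, both label bounds are optimal up to constants.

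The closest earlier guarantee required identity-covariance Gaussians. Our main tool is an efficiently computable contraction that gives any finite-variance vector Gaussian-type moments up to a prescribed order, while its expected Jacobian stays close to the identity in every direction.

## 1 Introduction

SSL aims to replace expensive labels by cheap unlabeled data. Cheap data are rarely clean, and standard SSL algorithms can lose accuracy when the pool contains other classes [1]. DS3L [2] responds by reweighting the pool. RETRIEVE, due to Killamsetty, Zhao, Chen and Iyer [3], selects a coreset instead. Both let the labeled set guide the choice, and RETRIEVE reports gains with up to 75% OOD data.

The guarantee in [3] concerns how well its selection objective is optimized. It leaves open whether a small labeled set carries enough information to guide the selection. With $n$ labels, even a class mean is known only to error about $\sqrt{d/n}$. The pool alone cannot remove this error, because the OOD part can imitate a class. This leads to our first question: *Can far fewer than $d$ labels turn a heavily contaminated pool into an arbitrarily accurate description of each class, in polynomial time?*

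Chen, Compton, Kane and Li [4] answered this for identity-covariance Gaussians. Their proof uses Gaussian isoperimetry, and their algorithm uses Hermite tensors. Real features have no known formula and may have heavy tails, so their higher moments need not even exist. Our second question is: *Is the same possible when the shape of a class is arbitrary, has only finite variance, and is seen only through samples?*

We answer both questions for classes that share a shape, at every fixed accuracy and contamination level. The shape samples can come from one well-populated class, as in imbalanced learning. RELOCATE compares the pool with these samples and produces a short list of candidate locations without using labels. The labels then choose from the list.

### 1.1 Our Contributions

Write $L=\log(1/\alpha)$. The first two results assume an i.i.d. pool, classes that are translates of a common law, and sample access to that law.

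- **Finite-variance classes:** With $\Lambda=L^2/\varepsilon^2+L^3$, RELOCATE uses $(2d)^{O(\Lambda)}$ time and samples, and $O(\Lambda\log(2d)/\varepsilon^2)$ labels per class. It needs no density, symmetry, independence of coordinates, or moment beyond the second.
- **Sub-Gaussian classes:** The time improves to $(2d)^{O(L^2/\varepsilon^2)}$ and the number of labels per class to $O(L^2/\varepsilon^4)$.
- **A taming map:** Lemma 1 constructs the contraction described in the abstract. Heavy tails cannot in general be removed by discarding points: in a heavy-tailed product distribution, almost every point has some large coordinate. The map moves points instead.

Section 4 derives training and coreset guarantees. It also calibrates the label bounds by standard Fano arguments, and shows that $\Omega(d)$ labels are needed without the shape samples.

### 1.2 Related Work

**Robust semi-supervised learning:** DS3L and RETRIEVE optimize a labeled loss over all weightings or all subsets of a given size. Selecting among all subsets with a validation set is statistically hard in general [5]. We keep the label-guided outer choice but shrink its search space. Transferring within-class variation from frequent to rare classes is an established modeling idea [6].

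**List-decodable and semi-verified learning:** Charikar, Steinhardt and Valiant [7] introduced learning from a large untrusted sample and a small trusted one. For bounded covariance, polynomial-time algorithms return $O(1/\alpha)$ candidates with error $\widetilde O(1/\sqrt\alpha)$ [7, 8]. Sum-of-squares methods reduce the error under certifiable higher-moment bounds [9], but not to zero.

The closest work is [4], which introduced high-accuracy list decoding. For $N(\mu,I)$ it obtains list size $e^{O(L^2/\varepsilon^2)}$ and uses $O(L^2/\varepsilon^4)$ trusted samples. Its running time is $d^{O(L^2/\varepsilon^2)}+\exp\exp(\widetilde O(L^2/\varepsilon^2))$. We obtain the same list size and label count for every sub-Gaussian shape, without the doubly exponential term, and we extend polynomial running time to every finite-variance shape. General shapes have also been studied under mean-shift contamination [10], where the outliers must themselves be shifted copies of the shape.

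**Techniques:** Our map is a low-degree analogue of Wasserstein projection in the convex order, which is known to be realized by a contraction [11]. We additionally need efficient computation and a matrix bound on the Jacobian. Our weights come from a discriminator, in the spirit of adversarial training [12] and outlier filtering [8]. We combine Jacobians by matrix multiplicative weights [13].

## 2 Preliminaries

**Notation:** Vector norms are Euclidean, $\langle A,B\rangle=\operatorname{tr}(AB)$ for symmetric matrices, and $G\sim N(0,I)$. All implicit constants are universal. For $X\sim P$, the law of $X+\mu$ is $P_\mu$.

**Data model:** The shape $P$ is an unknown law on $\mathbb R^d$ with $\mathbb E XX^\top\preceq I$. A covariance bound reduces to this case after subtracting an estimated mean and rescaling. We call $P$ *sub-Gaussian* if, in addition, $\mathbb E\langle v,X\rangle^t\le t^{t/2}$ for all unit $v$ and even $t$.

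Class $c$ has law $P_{\mu_c}$, and the pool has law
$$
Q=\sum_c\alpha_cP_{\mu_c}+\Big(1-\sum_c\alpha_c\Big)Q_{\rm ood},\qquad \alpha_c\ge\alpha .
$$
The weights $\alpha_c$ are unknown and $Q_{\rm ood}$ is arbitrary. The classes need not be separated. The learner receives independent *reference* samples from $P$, *pool* samples from $Q$, and $n$ *labeled* samples from each class. Time is counted in arithmetic operations.

**Pseudo-expectations:** For even $j\ge2$, let $\mathcal P_j$ be the cone of linear functionals $\widetilde E$ on homogeneous degree-$j$ polynomials in $u$ that are nonnegative on squares. Write $|\widetilde E|=\widetilde E\|u\|^j$. Evaluation at a point belongs to $\mathcal P_j$. We use three facts.

- **(P1)** Every monomial satisfies $|\widetilde E u^a|\le|\widetilde E|$. Hence $\{|\widetilde E|\le1\}$ is a compact set described by a semidefinite program of size $(2d)^{O(j)}$.
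- **(P2)** The polynomial $h(z)=\widetilde E\langle u,z\rangle^j$ is convex, and $h^{1/j}$ is a seminorm bounded by $|\widetilde E|^{1/j}\|z\|$.
- **(P3)** For every matrix $B$, $h(Bz)$ has the same form. So does $\partial_v^2h$, with degree $j-2$.

For (P1), expand $\|u\|^j$ into squares of monomials and apply Cauchy–Schwarz. The identity $\partial_v^2h=j(j-1)\widetilde E[\langle u,v\rangle^2\langle u,z\rangle^{j-2}]$ and the substitution $u\mapsto B^\top u$ give convexity and (P3). Thus $h^{1/j}$ is the gauge of a symmetric convex set. Its bound holds because $\|u\|^j-\langle u,z\rangle^j$ is a sum of squares for unit $z$.

## 3 RELOCATE framework

### 3.1 Problem Formulation

RELOCATE has two levels. The inner level uses reference and pool samples to produce a list $\mathcal L\subset\mathbb R^d$. For each class, the outer level solves
$$
\widehat\mu_c\in\arg\min_{a\in\mathcal L}\ \max_{v\in V}\big|\langle v,a\rangle-m_{c,v}\big|. \tag{1}
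$$
Here $V$ consists of the normalized differences of distinct list elements. The number $m_{c,v}$ is a median-of-means estimate of $\langle v,\mu_c\rangle$, computed from labeled points minus independent reference points.

**Theorem 1.** *Let $0<\alpha\le1/2$, $0<\varepsilon\le1$ and $L=\log(1/\alpha)$. In the data model of Section 2, RELOCATE satisfies $\max_c\|\widehat\mu_c-\mu_c\|\le\varepsilon$ with probability at least $0.99$. It uses $(2d)^{O(\Lambda)}$ time, reference samples and pool samples, with the following parameters.*

| Shape | $\Lambda$ | List size | Labels per class |
|---|---|---|---|
| $\mathbb E XX^\top\preceq I$ | $L^2/\varepsilon^2+L^3$ | $(2d)^{O(\Lambda)}$ | $O(\Lambda\log(2d)/\varepsilon^2)$ |
| sub-Gaussian | $L^2/\varepsilon^2$ | $e^{O(\Lambda)}$ | $O(\Lambda/\varepsilon^2)$ |

Appendix A contains the proof. Throughout, we fix
$$
\eta=10^{-5},\qquad \lambda=10^4,\qquad \delta=\lambda^{-2}.
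$$
In Sections 3.2 and 3.3, $t$ is even with $16\le t\le d$, and the data are *normalized*. This means that $\mathbb E XX^\top\preceq2I$, that $P$ is supported on $\{\|x\|\le2\sqrt d\}$, and that $Q$ is supported on $\{\|x\|\le3\sqrt d\}$. Algorithm 2 arranges this.

### 3.2 The Taming Map

**Lemma 1.** *From $d^{O(t)}$ reference samples and in time $d^{O(t)}$, one can construct a $C^1$ map $\varphi:\mathbb R^d\to\mathbb R^d$ such that, with probability at least $0.9$, the matrix $J=I-D\varphi$ is symmetric and:*

- **(T1)** $0\preceq J(x)\preceq I$, $\ \|J(x)-J(x')\|_{\rm op}\le\|x-x'\|$, *and* $\|\varphi(x)\|\le\|x\|+\sqrt d$;
- **(T2)** $\mathbb E\langle v,\varphi(X)\rangle^t\le(\lambda\sqrt t)^t$ *for every unit* $v$;
- **(T3)** $\mathbb E J(X)\preceq\delta I$.

The matrix $J(x)$ records which directions are compressed near $x$. For a sub-Gaussian shape we simply take $\varphi(x)=x$ and $J=0$.

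### 3.3 Weighting the Pool

Put $\kappa=100\lambda\sqrt t$. For $\widetilde E\in\mathcal P_t$ in the variables $(u_0,u)\in\mathbb R^{1+d}$, define a *discriminator*
$$
q_{\widetilde E}(z)=\widetilde E\big(u_0+\langle u,z\rangle/\kappa\big)^t+4^{-t}|\widetilde E|.
$$
Discriminators form a convex cone. We call one a *test* if $|\widetilde E|\le2^{t/2}$.

**Lemma 2.** *Let $\varphi$ satisfy (T1)–(T3), and let $A\succeq0$ have trace one. With $d^{O(t)}$ time and samples, one can find a discriminator $q$ such that, with probability at least $0.9$, the weight $w(x)=(1+q(\varphi(x)))^{-2}$ satisfies $P(w\ge1/4)\ge1/2$ and*
$$
\mathbb E_Q[w\,(f\circ\varphi)]+\delta^{-1}\,\mathbb E_P[\langle A,J\rangle\,w\,(f\circ\varphi)]\le8\,\mathbb E_P[w\,(f\circ\varphi)]+2^{-t} \tag{2}
$$
*for every test $f$.*

The weight $w$ acts as a soft selection of the pool. After weighting, no test sees much more mass in the pool than in the reference law.

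### 3.4 RELOCATE Algorithm

Let $\bar r=\sqrt L$ in the sub-Gaussian case and $\bar r=\eta$ otherwise. Let $C_0$ be a sufficiently large universal constant.

> **Algorithm 1: RELOCATE**
>
> 1. Run the list decoder of [8] on pool samples. Let $a$ be a uniformly random element of its output, and set $r=C_0/\alpha$.
> 2. While $r>\varepsilon/5$:
>    - With probability $1/2$, run Direction$(r)$ on the pool translated by $-a$, obtain $b$, and set $a\leftarrow a+(r/200)b$.
>    - Set $r\leftarrow(1-10^{-5})r$.
> 3. Add $a$ to $\mathcal L$. Repeat Steps 1–3 independently, as many times as the list size in Theorem 1.
> 4. Solve (1) for each class.

> **Algorithm 2: Direction$(r)$**
>
> 1. If $r>\bar r$, multiply $r$ and all data by $\bar r/r$. Let $t$ be the least even integer with $t\ge C_0L^2/r^2$. If $t>d$, return a uniformly random unit vector.
> 2. Condition reference samples on $\|X\|\le2\sqrt d$. Replace pool points of norm above $3\sqrt d$ by $0$.
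> 3. Construct $\varphi$ as in Section 3.2, and set $S=0$.
> 4. Repeat at most $1+\lfloor2\eta^{-1}\log d\rfloor$ times:
>    - Compute $q$ by Lemma 2 with $A=e^S/\operatorname{tr}e^S$, and toss a fair coin.
>    - On heads, draw a pool point $x'$ and return the unit vector along $\nabla q(\varphi(x'))$.
>    - On tails, draw a reference point $x$ and set $S\leftarrow S+J(x)$.
> 5. If the loop ends or the gradient vanishes, return any unit vector.

**Proposition 1.** *Suppose $Q\ge\alpha P_\mu$ and $r/2\le\|\mu\|\le r$. Direction$(r)$ takes time $(2d)^{O(t)}$. It returns $b$ with $\langle b,\mu\rangle\ge\|\mu\|/100$ with probability at least $(2d)^{-O(t)}$. In the sub-Gaussian case this probability is at least $e^{-O(t)}$.*

### 3.5 Additional Implementation Details

**Fresh samples.** Every estimate uses new samples. Every subroutine is stopped at its stated time bound, so unsuccessful runs cost no more than successful ones.

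**Numerical accuracy.** The map $\varphi$ and the matrix $J$ are Gaussian averages of quantities obtained from a strongly convex minimization. For any constant $C$, sampling evaluates them to accuracy $d^{-Ct}$, with failure probability $d^{-Ct}$, in time $d^{O(t)}$. The semidefinite programs are solved to the same accuracy. Estimates of $J$ are rounded to have eigenvalues in $[0,1]$. The proofs leave room for these errors.

## 4 Consequences and Lower Bounds

**Training and coresets:** Shifting reference samples by $\widehat\mu_c$ gives a substitute for clean labeled data. It also gives a target for gradient-based coreset selection. The empirical labeled gradient, which guides RETRIEVE, can have error of order $\sqrt{p/n}$ with $p$ parameters. The new target has error $O(\varepsilon)$.

**Corollary 1.** *Suppose the conclusion of Theorem 1 holds.*

1. *Let $\ell(\theta,x,c)$ be $1$-Lipschitz in $x$, and fix any class proportions. For all $\theta$ simultaneously, the risk under the laws $P_{\widehat\mu_c}$ is within $\varepsilon$ of the true risk.*
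2. *Let $\psi:\mathbb R^d\to\mathbb R^p$ be a given per-example gradient map. Assume that $a\mapsto\mathbb E\psi(X+a)$ is $1$-Lipschitz and that $\operatorname{Cov}\psi(X+a)\preceq I$ for all $a$. Fix a class $c$. From $O(p/(\alpha\varepsilon^2))$ fresh pool and reference samples, one can select in polynomial time a weighted coreset of at most $p+1$ pool points. With probability at least $0.9$, its mean of $\psi$ is within $5\varepsilon$ of $\mathbb E\psi(X+\mu_c)$.*

**Lower bounds:** The next proposition shows that, for small $\varepsilon$ and large $d$, the sub-Gaussian label bound is optimal. The finite-variance bound is optimal when in addition $\varepsilon^2\le1/L$.

**Proposition 2.** *Consider one class and success probability $2/3$. Let $\alpha\le1/2$, and let $\varepsilon$ be below a universal constant.*

1. *For Gaussian $P$ and $d\ge L^2/\varepsilon^2$, $\Omega(L^2/\varepsilon^4)$ labels are necessary, even if $P$ and $Q$ are known.*
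2. *For product Laplace $P$ and $d\ge L^4/\varepsilon^4$, $\Omega(L^2\log d/\varepsilon^4)$ labels are necessary, even if $P$ and $Q$ are known.*
3. *Without reference samples, estimating the class mean to error $1/5$ needs $\Omega(d)$ labels. This holds even if $\alpha=1/2$, $Q$ is known, and the class is Gaussian with covariance between $I/2$ and $I$.*

## 5 Conclusion and Limitations

When classes share a shape that can be sampled, two moments suffice for efficient robust SSL. At any fixed accuracy and contamination level, the pool reduces the number of labels per class from order $d$ to order $\log d$.

The result is theoretical. Its constants are large, and its running time is exponential in $1/\varepsilon^2$. We assume exact translates and an i.i.d. pool. We do not know whether the $L^3$ term can be removed from the finite-variance algorithm, and we prove no lower bound on its exponent of $d$. We make no claim about the performance of RETRIEVE itself.

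# Appendix

## A Proof of Theorem 1

### A.1 Proof Sketch

The main task is to find a vector correlated with an unknown shift $\mu$. Consider a test that increases steeply along $\mu$. The pool contains $\alpha P_\mu$, so (2) limits how much the weighted test can grow under this shift.

At a typical point, one of two things must therefore happen. Either the weight falls along $\mu$, and the discriminator's gradient is correlated with $\mu$. Or the map compresses $\mu$, and we obtain a matrix that is large on $\mu$ but small against $A$. The second outcome can occur only $O(\log d)$ times.

### A.2 Proof of Lemma 1

**The optimization problem.** Let $Y=X+G$ with $G$ independent of $X$, so that $\mathbb E YY^\top\preceq3I$. Let $\mathcal C$ be the cone of polynomials
$$
\rho(z)=\sum_{j=2,4,\dots,t}\widetilde E_j\langle u,z\rangle^j,\qquad \widetilde E_j\in\mathcal P_j .
$$
Each is convex and has minimum $0$ at the origin. Define
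$$
e_\rho(y)=\min_z\Big\{\rho(z)+\tfrac12\|y-z\|^2\Big\},\qquad
\Phi(\rho)=\mathbb E\,e_\rho(Y)-\mathbb E\,\rho(\lambda G).
$$
Let $T_\rho(y)$ be the minimizer. It satisfies
$$
y-T_\rho(y)=\nabla\rho(T_\rho(y)),\qquad
DT_\rho(y)=\big(I+\nabla^2\rho(T_\rho(y))\big)^{-1},\qquad
\|T_\rho(y)\|\le\|y\|. \tag{3}
$$

The functional $\Phi$ is concave, because $e_\rho(y)$ is a minimum of affine functions of $\rho$. We have $\Phi(0)=0$ and $\mathbb E e_\rho(Y)\le\mathbb E\|Y\|^2/2\le3d/2$. So the supremum of $\Phi$ over $\mathcal C$ is unchanged by the restriction
$$
\mathbb E\rho(\lambda G)=\sum_j\lambda^j(j-1)!!\,|\widetilde E_j|\le2d .
$$
By (P1), the restricted parameter set is compact and convex, with dimension and diameter at most $d^{O(t)}$.

The linear functional $h\mapsto h(T_\rho(Y))-\mathbb Eh(\lambda G)$ is a stochastic supergradient of $\Phi$. Its second moment is at most $d^{O(t)}$, by (3) and $t\le d$. Fix $\zeta=d^{-Ct}$ for a large constant $C$. Projected stochastic supergradient ascent reaches expected suboptimality $\zeta/10$ in time $d^{O(t)}$. With probability at least $0.9$, its output $\rho$ is therefore $\zeta$-optimal over all of $\mathcal C$. Fix such a $\rho$, and write $T=T_\rho$.

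**Approximate optimality conditions.** Suppose $\rho+h\in\mathcal C$. Let $K_h(y)$ be the Lipschitz constant of $h$ on the ball of radius $\|y\|$. That ball contains both $z=T(y)$ and $z_1=T_{\rho+h}(y)$. Strong convexity gives
$$
e_{\rho+h}(y)\ge e_\rho(y)+\tfrac12\|z_1-z\|^2+h(z_1)\ge e_\rho(y)+h(z)-\tfrac12K_h(y)^2 .
$$
Since $\Phi(\rho+h)\le\Phi(\rho)+\zeta$, it follows that
$$
\mathbb Eh(T(Y))-\mathbb Eh(\lambda G)\le\zeta+\tfrac12\mathbb EK_h(Y)^2. \tag{4}
$$

Fix a unit vector $v$ and put $s=\sqrt\zeta$. By (P3), we may apply (4) with each of
$$
h(z)=s\langle v,z\rangle^t,\qquad
h(z)=s\big(\partial_v^2\rho(z)-\partial_v^2\rho(0)\big),\qquad
h(z)=\rho\big((I-svv^\top)z\big)-\rho(z).
$$
The last equals $-s\langle v,z\rangle\partial_v\rho(z)$ plus $s^2$ times a polynomial of degree at most $t$ with coefficients at most $d^{O(t)}$. In all three cases $\mathbb EK_h(Y)^2\le s^2d^{O(t)}$, uniformly in $v$.

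After division by $s$, every error term is at most $s\,d^{O(t)}$. This is at most $\delta/8$ when $C$ is large. Writing $T$ for $T(Y)$, we obtain
$$
\mathbb E\langle v,T\rangle^t\le\lambda^t(t-1)!!+\delta/8\le(\lambda\sqrt t)^t, \tag{5}
$$
$$
\mathbb E\,\partial_v^2\rho(T)\le\mathbb E\,\partial_v^2\rho(\lambda G)+\delta/8, \tag{6}
$$
$$
\mathbb E\big[\langle v,\lambda G\rangle\partial_v\rho(\lambda G)\big]\le\mathbb E\big[\langle v,T\rangle\partial_v\rho(T)\big]+\delta/8. \tag{7}
$$

**The Jacobian.** By Gaussian integration by parts, the left side of (7) equals $\lambda^2\mathbb E\,\partial_v^2\rho(\lambda G)$. By (3) and the inequality $ab\le(a+b)^2/4$,
$$
\mathbb E\big[\langle v,T\rangle\partial_v\rho(T)\big]=\mathbb E\big[\langle v,T\rangle\langle v,Y-T\rangle\big]\le\tfrac14\mathbb E\langle v,Y\rangle^2\le\tfrac34 .
$$
Combining this with (6) gives
$$
\mathbb E\,\partial_v^2\rho(T)\le\delta\big(\tfrac34+\tfrac\delta8\big)+\tfrac\delta8\le\delta .
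$$
For $H\succeq0$ we have $I-(I+H)^{-1}\preceq H$. Hence $\mathbb E[I-DT(Y)]\preceq\delta I$.

Now set $\varphi(x)=\mathbb E_GT(x+G)$, so that $J(x)=\mathbb E_G[I-DT(x+G)]$. We have just proved (T3). Property (T2) follows from (5) and Jensen's inequality.

By (3), $J$ is symmetric, $0\preceq J\preceq I$, and $\|\varphi(x)\|\le\|x\|+\sqrt d$. Finally, $v^\top J(x)v$ is the mean of a $[0,1]$-valued function under $N(x,I)$. The total variation distance between $N(x,I)$ and $N(x',I)$ is at most $\|x-x'\|$, which completes (T1). ∎

### A.3 Proof of Lemma 2

Let $M$ be the measure $Q+\delta^{-1}\langle A,J\rangle P$. By (T3), its mass is at most $2$. With $g(s)=s/(1+s)$, define
$$
\Psi(q)=\int g(q\circ\varphi)\,dM-8\int g(q\circ\varphi)\,dP .
$$
Then $\Psi(0)=0$ and $\Psi\le2$. The derivative of $\Psi$ in the direction of a test $f$ is
$$
\Gamma(f)=\int w\,(f\circ\varphi)\,dM-8\int w\,(f\circ\varphi)\,dP .
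$$
On the supports of $P$ and $Q$ we have $\|\varphi\|\le4\sqrt d$. So every $f\circ\varphi$ is bounded there by a common $B=d^{O(t)}$. Since $|g''|\le2$, for $s\ge0$,
$$
\Psi(q+sf)\ge\Psi(q)+s\Gamma(f)-10s^2B^2 .
$$

Start from $q=0$. The functional $\Gamma$ is determined by $d^{O(t)}$ weighted moments of bounded variables. Estimate them accurately enough to know $\Gamma$ within $2^{-t}/8$ on all tests. Then maximize the estimate to the same accuracy by semidefinite programming.

If the value found is at most $2^{-t}/2$, stop. In that case $\Gamma\le2^{-t}$ on all tests, which is (2). Otherwise the test $f$ found has $\Gamma(f)\ge\gamma:=2^{-t}/4$. Replace $q$ by $q+\gamma f/(20B^2)$, which raises $\Psi$ by at least $\gamma^2/(40B^2)$.

There are at most $80B^2/\gamma^2=d^{O(t)}$ such updates. By Hoeffding's inequality, $d^{O(t)}$ samples make all estimates accurate with probability at least $0.9$.

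At termination $\Psi(q)\ge0$, so $\mathbb E_P\,g(q\circ\varphi)\le1/4$. Since $w=(1-g(q\circ\varphi))^2$, Markov's inequality gives $P(w\ge1/4)\ge1/2$. ∎

### A.4 Proof of Proposition 1

**Normalization.** Step 1 only shrinks the data, so it preserves the moment assumptions and the direction $v=\mu/\|\mu\|$. Afterwards $r\le\bar r$, and so $t\ge C_0L\ge16$.

Suppose first that $t>d$. The sphere is covered by $3^d$ caps of Euclidean radius one. A random unit vector therefore has $\langle b,v\rangle\ge1/2$ with probability at least $3^{-d}\ge3^{-t}$.

Now assume $t\le d$. The conditioning in Step 2 retains probability at least $3/4$, by Markov's inequality. Also $\|\mu\|\le\sqrt d$, so the shifted conditioned law is supported in the ball of radius $3\sqrt d$. The new laws, still written $P$ and $Q$, are thus normalized and satisfy
$$
Q\ge(\alpha/2)P_\mu . \tag{8}
$$
In the sub-Gaussian case, conditioning raises even moments by a factor at most $4/3$, so the identity map satisfies (T1)–(T3). In the general case we condition on the success of Lemma 1.

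Put $y=\|\mu\|/\kappa$. Since $ty\ge\sqrt{C_0}\,L/(200\lambda)$, a large $C_0$ ensures
$$
y\le1/100,\qquad ty\ge20\log(360/\alpha). \tag{9}
$$

**Lemma 3.** *Suppose $q$ satisfies the conclusions of Lemma 2. There is a set $\mathcal G$ with $P(\mathcal G)\ge2^{-t}$ such that every $x\in\mathcal G$ has at least one of the following properties.*

- **(a)** $\langle A,J(x)\rangle\le90\delta$ *and* $v^\top J(x)v\ge\eta$.
- **(b)** *The vector $\nabla q(\varphi(x+\mu))$ is nonzero, and its normalization $b$ satisfies $\langle b,v\rangle\ge1/60$.*

*Proof.* Evaluation at $(u_0,u)=(1,v)$ gives the test
$$
f(z)=\big(1+\langle v,z\rangle/\kappa\big)^t+8^{-t/2}.
$$
Write $s(x)=\langle v,\varphi(x)\rangle/\kappa$, $F(x)=w(x)f(\varphi(x))$ and $Z=\mathbb E_PF$. Let $\pi$ be the probability measure with density $F/Z$ with respect to $P$.

*Step 1: the set $\mathcal G$.* By (T2), $\mathbb E_Ps^t\le100^{-t}$, so $P(|s|>1/50)\le1/4$. Together with $P(w\ge1/4)\ge1/2$, this gives
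$$
Z\ge0.98^t/16\ge2^{-t}.
$$
Where $|s|>1/2$ we have $F\le2(3s)^t$. Therefore
$$
\pi(|s|>1/2)\le2(0.03)^t/Z\le0.1 .
$$

The right side of (2) is at most $9Z$. With (8), this yields
$$
\mathbb E_\pi\frac{F(x+\mu)}{F(x)}\le\frac{18}{\alpha},\qquad \mathbb E_\pi\langle A,J(x)\rangle\le9\delta .
$$
Define
$$
\mathcal G=\Big\{x:\ |s(x)|\le\tfrac12,\quad \frac{F(x+\mu)}{F(x)}\le\frac{180}{\alpha},\quad \langle A,J(x)\rangle\le90\delta\Big\}.
$$
Markov's inequality gives $\pi(\mathcal G)\ge0.7$. On $\mathcal G$ we have $F\le2(3/2)^t$. Hence, for $t\ge16$,
$$
P(\mathcal G)\ge\frac{0.7\,Z}{2(3/2)^t}\ge2^{-t}.
$$

*Step 2: if (a) fails, the shift passes through $\varphi$.* Let $x\in\mathcal G$ satisfy $v^\top J(x)v<\eta$. Put
$$
z=\varphi(x),\qquad z'=\varphi(x+\mu),\qquad \bar J=\int_0^1J(x+\tau\mu)\,d\tau .
$$
Then $z'-z=\mu-\bar J\mu$. In the sub-Gaussian case $\bar J=0$. Otherwise $\|\mu\|\le\eta$, and (T1) gives $v^\top\bar Jv\le2\eta$. Since $\bar J^2\preceq\bar J$, in both cases
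$$
\langle v,z'-z\rangle\ge\|\mu\|/2,\qquad \|z'-z-\mu\|\le\sqrt{2\eta}\,\|\mu\|. \tag{10}
$$

*Step 3: the discriminator rises.* We have $1+s(x)\in[1/2,3/2]$, so $f(z)\le2(1+s(x))^t$. By (10),
$$
\frac{f(z')}{f(z)}\ge\tfrac12(1+y/3)^t\ge\tfrac12e^{ty/4}.
$$
The definition of $\mathcal G$ and (9) now give
$$
\frac{w(x+\mu)}{w(x)}\le\frac{360}{\alpha}e^{-ty/4}\le e^{-ty/5}.
$$
Thus $1+q(z')\ge e^{ty/10}(1+q(z))$. In particular $q\ne0$, and $q(z')\ge e^{ty/10}q(z)$.

*Step 4: its gradient is correlated with $\mu$.* Write $q=q_{\widetilde E}$ and $N=q^{1/t}$. By (P2), $N$ is convex and $(|\widetilde E|^{1/t}/\kappa)$-Lipschitz. Also $N\ge|\widetilde E|^{1/t}/4>0$. Hence $N$ is differentiable and $\|\nabla N\|\le4N/\kappa$. Convexity and Step 3 give
$$
\langle\nabla N(z'),z'-z\rangle\ge N(z')-N(z)\ge N(z')(1-e^{-y/10})\ge N(z')\,y/11. \tag{11}
$$
The vectors $\nabla N(z')$ and $\nabla q(z')$ have the same direction $b$. Therefore $\langle b,z'-z\rangle\ge\|\mu\|/44$. By (10),
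$$
\langle b,v\rangle\ge\tfrac1{44}-\sqrt{2\eta}\ge\tfrac1{60}. \qquad\blacksquare
$$

**Numerical errors.** In case (a), an estimate $\widehat J$ of $J(x)$ within $\delta$ in operator norm satisfies
$$
0\preceq\widehat J\preceq I,\qquad \langle A,\widehat J\rangle\le100\delta,\qquad v^\top\widehat Jv\ge0.9\eta .
$$
Call such a matrix *good*.

When (a) fails, (11) and $\|z'-z\|\le\|\mu\|$ give $\|\nabla\log q(z')\|\ge t/(11\kappa)$. Because $q\ge4^{-t}|\widetilde E|$, the map $\nabla\log q$ is $d^{O(t)}$-Lipschitz on the ball of radius $5\sqrt d$. The accuracy of Section 3.5 therefore yields a computed vector with $\langle b,v\rangle\ge1/100$.

**Counting stages.** One of two parts of $\mathcal G$, where (a) holds or where it fails, has $P$-measure at least $2^{-t-1}$. In the first case, a reference point lands in that part with at least this probability. In the second, by (8), a pool point lands in its translate by $\mu$ with probability at least $\alpha2^{-t-2}$.

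Now include the coin toss and the accuracy of the estimates. Whatever the history, each stage either returns a successful direction or adds a good matrix, with probability at least
$$
p_0=\alpha2^{-t-4}=e^{-O(t)}.
$$

For a good matrix, the Golden–Thompson inequality and $e^{\widehat J}\preceq I+2\widehat J$ give
$$
\operatorname{tr}e^{S+\widehat J}\le\operatorname{tr}\big(e^Se^{\widehat J}\big)\le(1+200\delta)\operatorname{tr}e^S .
$$
If the first $k$ stages all add good matrices, then
$$
0.9\eta k\le v^\top Sv\le\log\operatorname{tr}e^S\le\log d+200\delta k=\log d+0.2\eta k .
$$
Hence $k\le k_0:=\lfloor2\eta^{-1}\log d\rfloor$. The algorithm therefore succeeds with probability at least $0.9\,p_0^{k_0+1}=(2d)^{-O(t)}$.

In the sub-Gaussian case $J=0$, so (a) never holds. The first stage then succeeds with probability at least $p_0$. The running time follows from Lemmas 1 and 2. ∎

### A.5 Completing the Proof

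We use the following published result [7, 8]. Suppose $Q\ge\alpha D$ and $\operatorname{Cov}(D)\preceq I$. With $\operatorname{poly}(d/\alpha)$ samples from $Q$ and time, one can output $O(1/\alpha)$ points such that, with probability at least $1/2$, one lies within $O(\log(2/\alpha)/\sqrt\alpha)$ of the mean of $D$.

**One run.** Fix a class with shift $\mu$. Since $\|\mathbb EX\|\le1$, Step 1 of Algorithm 1 establishes $\|\mu-a\|\le r$ with probability $\Omega(\alpha)$. We bound the probability that this invariant is maintained.

If $\|\mu-a\|<r/2$, leaving $a$ unchanged maintains it. Otherwise Proposition 1 applies to the translated pool, whose shift is $\mu-a$. A successful direction has $\langle b,\mu-a\rangle\ge r/200$, and so
$$
\Big\|\mu-a-\frac r{200}b\Big\|^2\le r^2-\frac{r^2}{200^2}\le(1-10^{-5})^2r^2 .
$$

The degree used at radius $r$ is $t=O(L^2/\min(r,\bar r)^2)$. There are $O(L)$ radii above $\bar r$, and the degrees at the remaining radii are bounded by a geometric series. Thus, in both cases of the theorem,
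$$
\sum t=O\big(L^3/\bar r^2+L^2/\varepsilon^2\big)=O(\Lambda).
$$
Multiplying the conditional probabilities, one run ends within $\varepsilon/5$ of $\mu$ with probability at least $p_1=(2d)^{-O(\Lambda)}$. In the sub-Gaussian case $p_1=e^{-O(\Lambda)}$.

**The list.** There are at most $1/\alpha$ classes. After $\lceil p_1^{-1}\log(200/\alpha)\rceil$ runs, every $\mu_c$ has a list element within $\varepsilon/5$, with probability at least $0.995$. This gives the stated list sizes, and the total cost is $(2d)^{O(\Lambda)}$.

**The labels.** A labeled point of class $c$ minus an independent reference point has mean $\mu_c$ and covariance at most $2I$. Median-of-means and a union bound show that
$$
n=O\big(\log(2|\mathcal L|/\alpha)/\varepsilon^2\big)
$$
labels per class give $|m_{c,v}-\langle v,\mu_c\rangle|\le\varepsilon/5$ for all $c$ and all $v\in V$, with probability at least $0.995$.

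Let $a^*\in\mathcal L$ be within $\varepsilon/5$ of $\mu_c$. Its objective in (1) is at most $2\varepsilon/5$, and hence so is that of $\widehat\mu_c$. If the two points differ, take $v$ along $\widehat\mu_c-a^*$ to get $\|\widehat\mu_c-a^*\|\le4\varepsilon/5$. In either case $\|\widehat\mu_c-\mu_c\|\le\varepsilon$. Solving (1) takes time polynomial in $|\mathcal L|$, $n$ and $d$. ∎

## B Proofs for Section 4

### B.1 Proof of Corollary 1

For the first part, couple $X+\mu_c$ with $X+\widehat\mu_c$. These points are at distance at most $\varepsilon$.

For the second, let $g^*=\mathbb E\psi(X+\mu_c)$. Let $\widehat g$ be the average of $\psi(X_i+\widehat\mu_c)$ over $O(p/\varepsilon^2)$ reference points. Chebyshev's inequality and the Lipschitz assumption give $\|\widehat g-g^*\|\le2\varepsilon$ with probability at least $0.97$.

With probability at least $0.95$, the fresh pool contains enough points of class $c$ that their average of $\psi$ is within $\varepsilon$ of $g^*$. The convex hull of the pool's gradients then comes within $3\varepsilon$ of $\widehat g$. The projection of $\widehat g$ onto this hull is therefore within $5\varepsilon$ of $g^*$. The constructive form of Carathéodory's theorem expresses it with at most $p+1$ points. ∎

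### B.2 Proof of Proposition 2

In each part we give a family of hypotheses with the same pool law, so that only the labels are informative. Let $k=\lfloor L^2/(18\varepsilon^2)\rfloor$ and $a=3\varepsilon/\sqrt k$. Then $\sqrt2\,ak\le L$, and $k$ is large when $\varepsilon$ is small.

**Part 1.** Take $P=N(0,I)$ and $\mu\in\{\pm a\}^k\times\{0\}^{d-k}$. The pointwise maximum of these densities has integral at most $(1+a)^k\le1/\alpha$. Its normalization $Q$ satisfies $Q\ge\alpha P_\mu$ for all these $\mu$.

The Gilbert–Varshamov bound gives $e^{\Omega(k)}$ of these shifts at pairwise Hamming distance at least $k/4$. Their Euclidean distances are at least $3\varepsilon$, and their pairwise Kullback–Leibler divergences are $O(\varepsilon^2)$. Fano's inequality yields $n=\Omega(k/\varepsilon^2)$.

**Part 2.** Let $P=Q$ have density proportional to $e^{-\sqrt2\|x\|_1}$, so that its covariance is $I$. Let $\mu$ have $k$ entries equal to $a$ and all others zero. Then $P_\mu\le e^{\sqrt2ak}P\le Q/\alpha$.

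The sparse Gilbert–Varshamov bound gives $\exp(\Omega(k\log(d/k)))$ such vectors at pairwise Hamming distance at least $k/2$. Their Euclidean distances exceed $2\varepsilon$. A shift by $\Delta$ in one coordinate has divergence
$$
\sqrt2|\Delta|+e^{-\sqrt2|\Delta|}-1\le\Delta^2 ,
$$
so the pairwise divergences are $O(\varepsilon^2)$. Since $d\ge k^2$, Fano's inequality yields $n=\Omega(k\log d/\varepsilon^2)$.

**Part 3.** Let $Q=N(0,I)$, and for unit $v$ let $D_v=N(v/2,\,I-vv^\top/2)$. Then $dD_v/dQ\le\sqrt2\,e^{1/4}<2$. Hence $Q\ge D_v/2$ and $\mathrm{KL}(D_v\|Q)\le\log2$.

Choose $e^{\Omega(d)}$ unit vectors at pairwise distance at least one. The corresponding means are at distance at least $1/2$ from one another, while $n$ labels carry at most $n\log2$ information about $v$. Fano's inequality gives $n=\Omega(d)$. ∎
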